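# Unambiguous Prioritized Repairing: Short Proofs for Completion and Pareto Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

An acyclic priority relation among the conflicting facts of a database singles out some repairs as optimal. Categoricity is the problem of deciding whether exactly one repair is optimal. The main upper bound of Kimelfeld, Livshits and Peterfreund states that, under completion optimality, categoricity is in polynomial time for every explicitly given conflict hypergraph. We give a short, self-contained proof. The recursion that defines a greedy repair along a linear order makes sense along any partial order, and we apply it to the transitive closure of the priority. The optimal repair is unique exactly when the resulting set is consistent. If all hyperedges have at least two facts, this set is the one that their algorithm builds.

We also simplify the proof of their dichotomy for Pareto optimality over a fixed set of functional dependencies (FDs). The problem is in polynomial time if the FDs of each relation are equivalent to a single FD, and is coNP-complete otherwise. The only external result used in our proofs is the NP-completeness of CNF satisfiability.

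## 1. Introduction

When a database violates constraints such as FDs or denial constraints, a *repair* is a maximal consistent subset of its facts [1, 5]. There are usually many repairs, and one often has reasons, such as reliability or recency, to trust one fact more than another. Staworko, Chomicki and Marcinkowski [14] model these reasons by an acyclic *priority relation* $\succ$. They define Pareto-optimal, globally-optimal and completion-optimal repairs, called *p-repairs*, *g-repairs* and *c-repairs* for short.

Kimelfeld, Livshits and Peterfreund [8] (see also [9, 10]) studied *categoricity*: does the priority leave exactly one optimal repair? Two of their theorems have long proofs. The first, which they call their main upper bound, puts c-categoricity in polynomial time when the constraints are given as a conflict hypergraph. The second is a dichotomy for p-categoricity over fixed sets of FDs. We reprove both at full strength and under their original numbers, Theorems 6.1 and 5.1.

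For c-categoricity, the algorithm of [8] splits the facts into positive and negative strata. Its analysis takes five lemmas, in which executions of a greedy procedure are scheduled around the strata until two different c-repairs emerge. We replace this analysis by one recursion. For a partial order $>$ on the facts, let $G(>)$ be the set obtained by keeping a fact unless it completes a hyperedge with kept facts above it. The c-repairs are the sets $G(>)$ for the linear extensions $>$ of $\succ$ [14]. We compare them with $G(\succ^+)$, where $\succ^+$ is the transitive closure of $\succ$.

- If $G(\succ^+)$ is consistent, then it solves the recursion of every linear extension.
- If one set solves the recursion of every linear extension, then it solves that of $\succ^+$. The reason is that, for each fact, some linear extension puts exactly the ancestors of that fact above it.

Hence the c-repair is unique if and only if $G(\succ^+)$ is consistent. The complete argument, including a proof of the characterization from [14], is in Sections 4.1 and 6, which do not depend on Section 5.

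For p-categoricity, the hardness proof of [8] has two heavy parts. One is a reduction from Exact Cover to the FDs $\{A\to B,\ B\to A\}$, verified in fifteen lemmas. We give a reduction from satisfiability in which Pareto optimality amounts to three implications. The other part passes through seven specific schemas and a classification theorem of Fagin, Kimelfeld and Kolaitis [7]. We replace it by one lemma with two cases.

Finally, we recover the result of [8] that g-categoricity and c-categoricity coincide for transitive priorities. We do not revisit the other results of [8] on g-categoricity.

## 2. Preliminaries

We follow the terminology of [8, 14].

### 2.1 Signatures and Instances

A *signature* is a finite set of relation symbols, each with finitely many attributes. A *fact* is an expression $R(a_1,\dots,a_k)$ with one constant for each attribute of $R$. An *instance* is a finite set of facts. The set of constants is infinite, and $\langle a,b\rangle$ and $\langle a,b,c\rangle$ denote constants that encode pairs and triples.

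### 2.2 Integrity and Inconsistency

A *conflict hypergraph* $\mathcal H$ for an instance $I$ is a collection of nonempty subsets of $I$, called *hyperedges*. A set $J\subseteq I$ is *consistent* if it contains no hyperedge. Two distinct facts are *neighbors* if some hyperedge contains both.

An *FD* over $R$ is an expression $X\to Y$, where $X$ and $Y$ are sets of attributes of $R$. Two facts over $R$ *violate* it if they agree on $X$ but not on $Y$. A *schema* $\mathbf S$ consists of a signature and a set $\Delta$ of FDs, and $\Delta_{|R}$ is the set of its FDs over $R$. Two facts *conflict* if they violate an FD of $\Delta$. The conflicting pairs of an instance form its *conflict graph*. Two sets of FDs are *equivalent* if they have the same consistent instances, that is, the same conflicting pairs.

### 2.3 Prioritizing Inconsistent Databases

An *inconsistent prioritizing instance* is a triple $D=(I,\mathcal H,\succ)$, where the *priority* $\succ$ is an acyclic binary relation on $I$ that relates only neighbors. We read $f\succ g$ as "$f$ is preferred to $g$." A *completion* of $\succ$ is a priority that contains $\succ$ and compares every two neighbors. A *linear extension* of $\succ$ is a strict linear order on $I$ that contains $\succ$.

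### 2.4 Preferred Repairs

**Definition 2.1.** Let $J$ and $K$ be distinct consistent subsets of $I$.

- $K$ is a *Pareto improvement* of $J$ if some fact of $K\setminus J$ is preferred to all facts of $J\setminus K$.
- $K$ is a *global improvement* of $J$ if for each $g\in J\setminus K$ there is $f\in K\setminus J$ with $f\succ g$.

**Definition 2.2.** A consistent set is a *p-repair* of $D$ if it has no Pareto improvement, and a *g-repair* if it has no global improvement. It is a *c-repair* if it is a g-repair of $(I,\mathcal H,\succ_c)$ for some completion $\succ_c$ of $\succ$.

A consistent proper superset is a Pareto improvement. A Pareto improvement is a global one, and a global improvement remains one when the priority grows. So every c-repair is a g-repair, every g-repair is a p-repair, and every p-repair is a maximal consistent set.

## 3. Categoricity

**Problem 3.1.** For x among p, g and c, *x-categoricity* asks whether a given $D=(I,\mathcal H,\succ)$ has exactly one x-repair.

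Here the hyperedges are listed in the input. In the data-complexity variant x-categoricity$\langle\mathbf S\rangle$, the schema $\mathbf S$ is fixed, the input is $(I,\succ)$, and $\mathcal H$ is the conflict graph of $I$.

## 4. Preliminary Insights

We need two known characterizations of optimal repairs, and we include their proofs.

### 4.1 Greedy Repair Generation

A set $K\subseteq I$ *blocks* a fact $f$ if some hyperedge $e$ satisfies $f\in e$ and $e\setminus\{f\}\subseteq K$. If $K$ blocks $f$, then so does every superset of $K$. A consistent set blocks none of its own members.

Let $>$ be a strict partial order on $I$, and write $\mathrm{up}_>(f)=\{g\in I\mid g>f\}$. Consider the following condition on a set $K\subseteq I$:

$$
\text{for all } f\in I:\qquad f\in K\iff K\cap \mathrm{up}_>(f)\text{ does not block } f. \tag{$\star$}
$$

The condition determines the membership of $f$ from that of the facts above $f$. It therefore has exactly one solution, which is found by deciding the facts from the top down. We denote this solution by $G(>)$.

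If $>$ is linear, then $G(>)$ is consistent, since the lowest fact of a hyperedge contained in $G(>)$ would violate $(\star)$. In this case $G(>)$ is the usual greedy repair along $>$.

**Lemma 4.1.** *Let $>$ be a strict partial order on $I$ such that $g>f$ implies $g\succ f$ whenever $f$ and $g$ are neighbors. If $G(>)$ is consistent, then it is the only g-repair of $(I,\mathcal H,\succ)$.*

*Proof.* Let $J=G(>)$, and let $K\ne J$ be consistent. For $f\in K\setminus J$, condition $(\star)$ gives a hyperedge $e\ni f$ with $e\setminus\{f\}\subseteq J\cap\mathrm{up}_>(f)$. As $K$ is consistent, it misses some $g\in e$. Then $g\in J\setminus K$ and $g\succ f$. Thus $J$ is a global improvement of $K$.

If $K$ were also a global improvement of $J$, then every fact in their symmetric difference would have a fact preferred to it in that same nonempty finite set. This contradicts acyclicity. ∎

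**Theorem 4.2** ([14]). *The c-repairs of $(I,\mathcal H,\succ)$ are exactly the sets $G(>)$, where $>$ is a linear extension of $\succ$. In particular, a c-repair exists.*

*Proof.* Every completion $\succ_c$ is acyclic, so it is contained in a linear extension $>$ of $\succ$. Conversely, every linear extension $>$ contains a completion $\succ_c$, obtained by adding to $\succ$ all pairs of neighbors $g>f$. Whenever $\succ_c$ is contained in $>$, the two agree on neighbors, since $\succ_c$ compares all neighbors. By Lemma 4.1, $G(>)$ is then the only g-repair of $(I,\mathcal H,\succ_c)$. ∎

### 4.2 Complexity Insights

Suppose that $\mathcal H$ is a conflict graph. A fact $f\in I\setminus J$ *challenges* a consistent set $J$ if $f$ is preferred to each of its neighbors in $J$. This includes the case where $f$ has no neighbor in $J$.

**Lemma 4.3.** *In a conflict graph, a consistent set $J$ is a p-repair if and only if no fact challenges it.*

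*Proof.* If $f$ challenges $J$, then inserting $f$ and deleting its neighbors gives a Pareto improvement. Conversely, let $K$ be a Pareto improvement, witnessed by $f\in K\setminus J$. The neighbors of $f$ in $J$ all lie in $J\setminus K$, so $f$ challenges $J$. ∎

Thus p-repairs are recognizable in polynomial time. Since one always exists, every negative instance is certified by two distinct p-repairs. Hence p-categoricity$\langle\mathbf S\rangle$ is in coNP for every schema $\mathbf S$.

## 5. p-Categoricity

This section proves the following dichotomy.

**Theorem 5.1** ([8]). *Let $\mathbf S$ be a schema with FDs $\Delta$. If every $\Delta_{|R}$ is equivalent to a single, possibly trivial, FD, then p-categoricity$\langle\mathbf S\rangle$ is in polynomial time. Otherwise, it is coNP-complete.*

### 5.1 Proof of Tractability

We use the block decomposition of [8, 14]. Let $\Delta_{|R}$ be equivalent to $X\to Y$. Group the facts over $R$ into *blocks* by their values on $X$, and divide each block into *subblocks* by the values on $Y$. Two facts conflict exactly when they lie in different subblocks of one block.

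Consistency and challenges are both local to a block. By Lemma 4.3, a p-repair of $I$ is therefore an independent choice of a p-repair in every block. A p-repair of a block is a maximal consistent subset of it, hence a subblock. We test each subblock by Lemma 4.3, and accept if exactly one passes in every block.

### 5.2 Proof of Hardness

Membership in coNP was shown in Section 4.2. For hardness we may consider a single relation symbol, leaving the other relations empty.

#### 5.2.1 Two Hard Schemas

We use two schemas, with the names they have in [8]:

- $\mathbf S^0$ has the relation $R(A,B)$ and the FDs $A\to B$ and $B\to A$.
- $\mathbf S^6$ has the relation $R(A,B,C)$ and the FDs $\emptyset\to A$ and $B\to C$.

**Theorem 5.2.** *For each of $\mathbf S^0$ and $\mathbf S^6$, p-categoricity is coNP-hard.*

Let $\psi$ be a CNF formula. We may assume that $\psi$ has at least one clause, and that each clause is a nonempty set of literals over distinct variables. For each schema we build, in polynomial time, an instance that has more than one p-repair if and only if $\psi$ is satisfiable. This suffices, since CNF satisfiability is NP-complete [6]. The first construction is that of [8].

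*Proof for $\mathbf S^6$.* Take a fact $R(1,c,c)$ for each clause $c$, and a fact $R(0,x,\ell)$ for each variable $x$ and literal $\ell\in\{x,\neg x\}$. Let $R(1,c,c)\succ R(0,x,\ell)$ whenever $\ell\notin c$.

The maximal consistent sets are the set of all clause facts and, for each truth assignment $\tau$, the set $J_\tau$ of the facts of its true literals. A literal fact is preferred to no fact, so it challenges no maximal consistent set. In particular, the clause facts form a p-repair. The fact $R(1,c,c)$ challenges $J_\tau$ exactly when $c$ has no true literal. So $J_\tau$ is a p-repair if and only if $\tau$ satisfies $\psi$. ∎

*Proof for $\mathbf S^0$.* In this schema, two distinct facts conflict exactly when they agree in one column.

**Construction.** The *hubs* are the clauses, the variables, and a new symbol $z$. Each hub has a set of *states*:

- a clause has the state $\bot$ and one state $\ell$ for each of its literals $\ell$;
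- a variable $x$ has the states $\bot$, $x$ and $\neg x$;
- $z$ has the states $\bot$ and $\top$.

For each hub $h$ and state $s$ of $h$, take a fresh constant $h_s$ and a *state fact* $[h{:}s]$. This fact is $R(h,h_s)$ if $h$ is a clause, and $R(h_s,h)$ otherwise. The remaining facts are the *guards*, shown in the middle column below. The display also lists all the priorities. In the second row, $x$ is the variable of $\ell$, and $\bar\ell$ is the opposite literal.

$$
\begin{array}{lcccll}
{[z{:}\bot]} &\succ& R(c,z) &\succ& [z{:}\top],\ [c{:}\bot] &\quad\text{for each clause } c,\\
{[c{:}\bot]} &\succ& R(c,x) &\succ& [c{:}\ell],\ [x{:}\bot],\ [x{:}\bar\ell] &\quad\text{for each clause } c \text{ and } \ell\in c,\\
{[x{:}\bot]} &\succ& R(z_\top,x) &\succ& [x{:}x],\ [x{:}\neg x] &\quad\text{for each variable } x.
\end{array}
$$

Each priority relates two conflicting facts. The relation is acyclic, because every priority goes forward in this list of types: $[z{:}\bot]$, $R(c,z)$, $[c{:}\bot]$, $R(c,x)$, $[x{:}\bot]$, $R(z_\top,x)$, all other state facts.

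**Every p-repair selects one state per hub.** A hub $h$ occurs in only one column, so the facts containing $h$ conflict pairwise. Since $h_\bot$ occurs in only one fact, the neighbors of $[h{:}\bot]$ are exactly the other facts containing $h$. A p-repair $J$ thus has exactly one fact containing $h$, for if it had none, then $[h{:}\bot]$ would challenge it. Moreover, $J$ has no guard. Otherwise the fact to the left of that guard in the display would challenge $J$, as the guard would be its only neighbor in $J$. Hence $J$ has the form

$$J_\sigma=\{[h{:}\sigma(h)]\mid h\text{ is a hub}\},$$

where $\sigma$ selects a state for each hub.

**Guards express implications.** Every set $J_\sigma$ is consistent. No state fact challenges it, since an unselected state fact conflicts with the selected one of its hub and is not preferred to it.

The neighbors of a guard $R(c,h)$ in $J_\sigma$ are $[c{:}\sigma(c)]$ and $[h{:}\sigma(h)]$. The neighbors of $R(z_\top,x)$ in $J_\sigma$ are $[x{:}\sigma(x)]$ and, if it is selected, $[z{:}\top]$, to which this guard is not preferred. Reading the three rows, we find that $J_\sigma$ is a p-repair exactly when the following hold.

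1. If $\sigma(z)=\top$, then $\sigma(c)\ne\bot$ for every clause $c$.
2. If a clause $c$ has $\sigma(c)=\ell$, a literal over $x$, then $\sigma(x)=\ell$.
3. If a variable $x$ has $\sigma(x)\ne\bot$, then $\sigma(z)=\top$.

Selecting $\bot$ everywhere is one solution. By (2) and (3), any other solution has $\sigma(z)=\top$. Then every clause selects a literal by (1), and no two of these literals are opposite by (2). So $\psi$ is satisfiable. Conversely, a satisfying assignment gives a second solution: select $\top$ for $z$, and a true literal for every variable and every clause. ∎

#### 5.2.2 Applying Fact-Wise Reductions

A *fact-wise reduction* [11] from one schema to another is an injective, polynomial-time map of facts such that two facts conflict if and only if their images do. Carrying an instance and its priority along such a map gives an isomorphic conflict graph and priority, and so preserves the number of p-repairs. The next lemma therefore completes the proof of Theorem 5.1.

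**Lemma 5.3.** *Let $\mathbf S$ have one relation symbol and a set $\Delta$ of FDs that is not equivalent to a single FD. There is a fact-wise reduction from $\mathbf S^0$ or from $\mathbf S^6$ to $\mathbf S$.*

*Proof.* Call a set $Z$ of attributes *closed* if $U\subseteq Z$ implies $V\subseteq Z$ for every FD $U\to V$ in $\Delta$. The set of all attributes is closed, and so is every intersection of closed sets. Hence each set $X$ has a least closed superset $X^+$.

The *agreement set* of two facts is the set of attributes on which they agree. Two facts conflict exactly when their agreement set is nonclosed. Some set is nonclosed, or else $\Delta$ would be equivalent to a trivial FD. Fix a constant $\odot$.

**Case 1: there are two distinct minimal nonclosed sets $X$ and $Y$.** Then $X\cap Y$ is a proper subset of $X$, so it is closed. Map the fact $R(a,b)$ of $\mathbf S^0$ to the fact with the following values.

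| $X\cap Y$ | $X\setminus Y$ | $Y\setminus X$ | other attributes |
|:-:|:-:|:-:|:-:|
| $\odot$ | $a$ | $b$ | $\langle a,b\rangle$ |

Two distinct facts of $\mathbf S^0$ agree on $A$ only, on $B$ only, or on neither. Their images have the agreement sets $X$, $Y$ and $X\cap Y$, respectively. In both schemas, exactly the first two possibilities are conflicts.

**Case 2: there is only one minimal nonclosed set $X$.** Every nonclosed set contains $X$, and every set that contains $X$ but not $X^+$ is nonclosed. If there were no further nonclosed sets, then $\Delta$ would be equivalent to $X\to X^+$. So some nonclosed set $W$ contains $X^+$. Map the fact $R(a,b,c)$ of $\mathbf S^6$ as follows.

| $X$ | $X^+\setminus X$ | $W\setminus X^+$ | other attributes |
|:-:|:-:|:-:|:-:|
| $\odot$ | $a$ | $\langle a,b\rangle$ | $\langle a,b,c\rangle$ |

Two distinct facts of $\mathbf S^6$ first differ at $A$, at $B$, or at $C$. Their images have the agreement sets $X$, $X^+$ and $W$, respectively. In both schemas, exactly the first and third possibilities are conflicts.

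Both maps are computable in polynomial time. They are injective, because each listed agreement set lies within a nonclosed set and hence omits an attribute. ∎

## 6. c-Categoricity

We now prove the main upper bound. The hypergraph $\mathcal H$ is again arbitrary.

**Theorem 6.1** ([8]). *Given $(I,\mathcal H,\succ)$, one can decide in polynomial time whether there is exactly one c-repair.*

### 6.1 Notation

The transitive closure $\succ^+$ of $\succ$ is a strict partial order. The *ancestors* of a fact $f$ are the members of $\mathrm{anc}(f)=\mathrm{up}_{\succ^+}(f)$.

### 6.2 Algorithm

The algorithm computes $G(\succ^+)$ and tests its consistency.

> 1. Set $J:=\emptyset$.
> 2. Visit the facts so that each comes after its ancestors. Add the visited fact $f$ to $J$ unless $J\cap\mathrm{anc}(f)$ blocks $f$.
> 3. Accept if and only if $J$ is consistent.

It needs a transitive closure, a topological sort and $|I|+1$ scans of the hyperedges, so it runs in polynomial time.

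**Example 6.2.** Let $f$, $g$ and $h$ conflict pairwise. If $f\succ g\succ h$, then $f$ is an ancestor of both other facts, so $J=\{f\}$ and the algorithm accepts. If the only priority is $f\succ g$, then $J=\{f,h\}$ and the algorithm rejects. Indeed, both $\{f\}$ and $\{h\}$ are then c-repairs.

### 6.3 Correctness

The following theorem implies Theorem 6.1.

**Theorem 6.3.** *$(I,\mathcal H,\succ)$ has exactly one c-repair if and only if $G(\succ^+)$ is consistent. In that case, the c-repair is $G(\succ^+)$.*

*Proof.* Suppose that $J=G(\succ^+)$ is consistent, and let $>$ be any linear extension of $\succ$. A fact $f\in J$ is not blocked by $J$, hence not by $J\cap\mathrm{up}_>(f)$. A fact $f\notin J$ is blocked by $J\cap\mathrm{anc}(f)$, hence by its superset $J\cap\mathrm{up}_>(f)$. So $J$ solves $(\star)$ for $>$, that is, $G(>)=J$. By Theorem 4.2, $J$ is the only c-repair.

Conversely, suppose that $K$ is the only c-repair, and fix a fact $f$. List the ancestors of $f$ in topological order, then $f$, and then the remaining facts in topological order. Read from highest to lowest, this list is a linear extension $>$ of $\succ$, because a fact preferred to $f$ or to an ancestor of $f$ is itself an ancestor of $f$. We have $\mathrm{up}_>(f)=\mathrm{anc}(f)$ by construction, and $G(>)=K$ by Theorem 4.2. Therefore

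$$f\in K\iff K\cap\mathrm{anc}(f)\text{ does not block } f.$$

As $f$ was arbitrary, $K$ solves $(\star)$ for $\succ^+$. Hence $G(\succ^+)=K$, which is consistent. ∎

**Comment 6.4.** It is noted in [8] that Theorem 6.1 remains true if priorities may also relate facts that are not neighbors. The proofs of Lemma 4.1 and Theorems 4.2 and 6.3 apply to that setting unchanged.

### 6.4 The Stratified Algorithm

The proof of Theorem 6.1 is complete. We now show that it also yields the correctness of the original algorithm CCategoricity [8, Theorem 6.5].

That algorithm works in rounds until no fact remains. In round $i$, the set $P_i$ consists of the remaining facts with no remaining ancestor. The set $N_i$ consists of the remaining facts $f$ that are blocked by $(P_1\cup\dots\cup P_i)\cap\mathrm{anc}(f)$. Both sets are then removed. The algorithm accepts if $P=\bigcup_i P_i$ is consistent.

**Proposition 6.5.** *If every hyperedge has at least two facts, then $P=G(\succ^+)$.*

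*Proof.* We check $(\star)$. A fact $f\notin P$ lies in some $N_i$, so $P\cap\mathrm{anc}(f)$ blocks it. If $f\in P_i$, then its ancestors were removed before round $i$, so $P\cap\mathrm{anc}(f)\subseteq P_1\cup\dots\cup P_{i-1}$. Suppose that $P\cap\mathrm{anc}(f)$ blocks $f$. Then this set is nonempty, so $i\ge2$ and $f\in N_{i-1}$. This is impossible, as $f$ remains in round $i$. ∎

The assumption cannot be omitted for the stratified algorithm. If $I=\{f\}$ and $\{f\}$ is a hyperedge, then $P=\{f\}$ is inconsistent, although $\emptyset$ is the only c-repair. Theorems 6.1 and 6.3 need no such assumption.

## 7. g-Categoricity

A priority is *transitive* if $g\succ^+f$ implies $g\succ f$ for all neighbors $f$ and $g$.

**Theorem 7.1** ([8]). *For a transitive priority, there is exactly one g-repair if and only if there is exactly one c-repair. Hence g-categoricity, restricted to transitive priorities, is in polynomial time.*

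*Proof.* The c-repairs form a nonempty subset of the g-repairs, which gives one direction. If the c-repair is unique, then $G(\succ^+)$ is consistent by Theorem 6.3. Lemma 4.1, applied to $\succ^+$, shows that it is the only g-repair. ∎

## 8. Related Work

Theorems 5.1, 5.2, 6.1 and 7.1 are due to Kimelfeld, Livshits and Peterfreund [8]. So is the idea of rejecting a fact only on account of its ancestors and then testing the surviving facts for consistency. Our contribution to Theorem 6.1 is to describe that set and the greedy repairs by the same recursion, and to compare them one fact at a time. We know of no earlier proof along these lines. Our comparisons refer to the proofs in [8]; we have not examined the full texts of the conference and journal versions [9, 10].

Staworko et al. [14] proved the greedy characterization of c-repairs and the tractability of p-repair checking. Greedy selection along the linear extensions of a partial order goes back at least to Brewka's preferred subtheories [4]. The exchange step in Lemma 4.1 is the one used in [8] for transitive priorities.

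Bienvenu and Bourgaux [2] identify p-repairs with the stable extensions of an argumentation framework, and Lemma 4.3 is the graph case of this correspondence. For uniqueness of c-repairs in knowledge bases, they invoke the algorithm of [9]. Bienvenu et al. [3] encode all three kinds of optimal repairs by logic programs, for the purpose of query answering.

Our reduction for $\mathbf S^0$ keeps two devices from the Exact Cover reduction of [8]. One is a default p-repair. The other is the use of auxiliary facts that belong to no p-repair but can challenge candidates. The arrangement into hubs, states and guards is what shortens the verification.

Fact-wise reductions come from Kimelfeld, Vondrák and Williams [11]. Tuple-valued constants and case analyses over minimal left-hand sides are established tools in dichotomies for FDs [7, 12]. Case 1 of Lemma 5.3 is close in spirit to the treatment of incomparable left-hand sides by Livshits, Kimelfeld and Wijsen [13], and we claim no novelty for it alone. The point of the lemma is that two direct cases cover the entire hard side of Theorem 5.1.

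## 9. Concluding Remarks

The tractability of c-categoricity rests on a simple fact: although a priority may have exponentially many linear extensions, one extension per fact is enough to force the recursion for $\succ^+$. The hardness of p-categoricity for FDs rests on two patterns of nonclosed attribute sets, each of which encodes satisfiability.

Lemma 5.3 concerns conflict graphs only. It can therefore be reused for any problem that depends only on the conflict graph and the priority. If such a problem is hard for $\mathbf S^0$ and $\mathbf S^6$, then it is hard for every schema in which the FDs of some relation are not equivalent to a single FD.

## References

[1] M. Arenas, L. Bertossi, and J. Chomicki. Consistent query answers in inconsistent databases. In *PODS*, 1999.

[2] M. Bienvenu and C. Bourgaux. Querying and repairing inconsistent prioritized knowledge bases: Complexity analysis and links with abstract argumentation. In *KR*, 2020. arXiv:2003.05746.

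[3] M. Bienvenu, C. Bourgaux, R. Jean, and G. Mazzotta. Using ASP(Q) to handle inconsistent prioritized data. arXiv:2604.21603, 2026.

[4] G. Brewka. Preferred subtheories: An extended logical framework for default reasoning. In *IJCAI*, 1989.

[5] J. Chomicki and J. Marcinkowski. Minimal-change integrity maintenance using tuple deletions. *Information and Computation*, 197, 2005.

[6] S. A. Cook. The complexity of theorem-proving procedures. In *STOC*, 1971.

[7] R. Fagin, B. Kimelfeld, and P. G. Kolaitis. Dichotomies in the complexity of preferred repairs. In *PODS*, 2015.

[8] B. Kimelfeld, E. Livshits, and L. Peterfreund. Unambiguous prioritized repairing of databases. arXiv:1603.01820, 2016.

[9] B. Kimelfeld, E. Livshits, and L. Peterfreund. Detecting ambiguity in prioritized database repairing. In *ICDT*, LIPIcs 68, pages 17:1–17:20, 2017.

[10] B. Kimelfeld, E. Livshits, and L. Peterfreund. Counting and enumerating preferred database repairs. *Theoretical Computer Science*, 837, 2020.

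[11] B. Kimelfeld, J. Vondrák, and R. Williams. Maximizing conjunctive views in deletion propagation. *ACM Transactions on Database Systems*, 37(4), 2012.

[12] E. Livshits, B. Kimelfeld, and S. Roy. Computing optimal repairs for functional dependencies. In *PODS*, 2018. arXiv:1712.07705.

[13] E. Livshits, B. Kimelfeld, and J. Wijsen. Counting subset repairs with functional dependencies. *Journal of Computer and System Sciences*, 117:154–164, 2021.

[14] S. Staworko, J. Chomicki, and J. Marcinkowski. Prioritized repairing and consistent query answering in relational databases. *Annals of Mathematics and Artificial Intelligence*, 64(2–3):209–246, 2012.
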